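\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Smallest Stability Region of a Two-Source Random Access Network Whose Relay Keeps Up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sources with Bernoulli arrivals and one relay share a collision channel with erasures. The transmission probabilities of the sources are fixed. That of the relay, $q_0$, is at least the value needed to keep up with two backlogged sources. We prove that in this range the stability region is smallest, up to a null set, when $q_0=1$, and we give that region in closed form. It is therefore the best inner bound that does not depend on $q_0$, and it strictly contains the inner bound of Pappas, Kountouris, Ephremides and Traganitis. We also prove an explicit outer bound for the same range.
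\end{abstract}

\section{Introduction}\label{sec:intro}

Packet-level relaying lets a node with a good link take over packets that the destination has missed, and it can enlarge the set of arrival rates that a network sustains~\cite{sadek}. Under random access this set, the stability region, is hard to compute, because a queue is served faster while its competitors are empty. It is explicit for two queues~\cite{tm,rao}. For three queues it involves joint probabilities of emptiness in a two-dimensional Markov chain~\cite{szp}.

Pappas, Kountouris, Ephremides and Traganitis~\cite{pket} considered two bursty sources and one relay, hence three queues, and gave polygonal inner and outer bounds. Later work found exact regions for relay networks with two queues, such as one source and one relay~\cite{partial}, or two relays fed by saturated sources~\cite{dp}. We know of no published improvement of the bounds in~\cite{pket}. The transmission probability $q_0$ of the relay appears in only one of the inequalities of~\cite{pket}, the one for the relay queue, and raising $q_0$ relaxes it. This suggests letting the relay transmit whenever it can. It also raises the question of how good an inner bound can be if its conditions on the sources ignore $q_0$.

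We answer this question for all $q_0\ge q^*$, where $q^*$ is the least value at which the relay keeps up with two backlogged sources. In this range the \emph{persistent} relay, $q_0=1$, is the worst choice. Its stability region is bounded by two explicit rational curves. These curves give an inner bound for every $q_0\in[q^*,1]$, and for $q_0<1$ the true boundary lies strictly beyond them. The inner bound remains valid if $q_0$ varies with the relay's backlog inside a compact subinterval of $(q^*,1)$. For $q_0<q^*$ it holds together with the relay condition of~\cite{pket}. We also obtain an outer bound for $q_0\ge q^*$, and show that its curves are approached by tuning $q_0$ to a value below $q^*$.

The main step is to prove that a certain stationary probability flow has a constant sign. We show that this flow satisfies a linear equation of its own, and we apply a maximum principle. The stationary distribution itself is never computed. The other ingredients have known origins. Reducing stability to a system with one saturated queue follows~\cite{rao,szp}. Our outer curve is the independent-queue approximation of~\cite{bmp}, adapted to a relay. Obtaining a converse from positive correlation is Anantharam's idea~\cite{anantharam}, and we establish the correlation with the Donsker--Varadhan inequality~\cite{dv}.

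Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the theorems. Sections~\ref{sec:inner} and~\ref{sec:outer} prove the inner and the outer bound. Section~\ref{sec:num} compares them with~\cite{pket}, and Section~\ref{sec:concl} lists what remains open.

\section{System Model}\label{sec:model}

The network is that of~\cite{pket}. Sources $S_1,S_2$ and a relay (node $0$) send packets to a destination (node $3$) in slotted time. They have unlimited buffers with contents $Q_1,Q_2,Q_0$. At the end of each slot, $S_i$ receives a new packet with probability $\lambda_i\in(0,1)$. The relay has no external arrivals.

A nonempty node $i$ transmits with probability $q_i$, and simultaneous transmissions all fail. A lone transmission of node $i$ is decoded at node $j$ with probability $p_{ij}$. A packet decoded at the destination leaves the network. A source packet decoded only at the relay moves to the relay queue. Any other packet stays where it is. All arrivals, transmission decisions and decoding events are independent. We take $q_0\in(0,1]$, and $q_1,q_2$ and the $p_{ij}$ in $(0,1)$. The assumption $p_{03}>p_{i3}$ of~\cite{pket} is not needed.

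\begin{definition}
The network is \emph{stable} if the Markov chain $(Q_0,Q_1,Q_2)$ has a stationary distribution, and \emph{unstable} otherwise.
\end{definition}

The chain is irreducible and aperiodic. (When $q_0=1$ we discard the states with $Q_0\ge2$, which are left for good in finite time.) Hence the network is stable exactly when all three queues are stable in the sense of~\cite{szp,pket}.

For $\{i,j\}=\{1,2\}$ put
\begin{gather*}
b_i=p_{i0}(1-p_{i3}),\qquad s_i=p_{i3}+b_i,\qquad r_i=b_i/s_i,\qquad \mu_i=q_i(1-q_j)s_i,\\
\xi_i=\frac{\lambda_i}{\mu_i},\qquad
\beta_i=\frac{q_ib_i}{(1-q_i)p_{03}},\qquad \beta=\beta_1+\beta_2,\qquad
q^*=\frac{\beta}{1+\beta},\qquad \xi^*=\frac1{1+\beta}.
\end{gather*}
We describe regions in the normalized rates $(\xi_1,\xi_2)$, and we write $\omega=q_0/(1-q_0)\in(0,\infty]$. While both sources are backlogged, each slot in which the relay is silent creates work for $\beta$ relay transmissions on average. The relay therefore keeps up exactly when $\omega\ge\beta$, that is, when $q_0\ge q^*$.

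With $\xi_0=\beta_1\xi_1+\beta_2\xi_2$, the inner bound of~\cite{pket} is $(\R_{IN}^1\cup\R_{IN}^2)\cap\R_{IN}^R$, where
\begin{equation}\label{eq:old}
\R_{IN}^1=\{(1-q_2)\xi_1+q_2\xi_2+\xi_0<1,\ \xi_2+\xi_0<1\},\qquad
\R_{IN}^R=\{\xi_0<q_0\},
\end{equation}
and $\R_{IN}^2$ is obtained from $\R_{IN}^1$ by exchanging the sources.

\section{Main Results}\label{sec:main}

For $0<\xi_2<\xi^*$ define
\begin{equation}\label{eq:L}
L_1(\xi_2)=\xi_2+\frac{1-(1+\beta)\xi_2}{1-q_2+\beta_1-q_2u_1},\qquad
u_1=\frac{(1-\lambda_2)q_1b_1+r_2\lambda_2}{(1-\lambda_2)(1-q_1)p_{03}+(1-r_2)\lambda_2}.
\end{equation}
The denominator in $L_1$ is positive, as the proof will show. Let $U_1(\xi_2)$ be the larger root $x$ of
\begin{equation}\label{eq:U}
\bigl((1-q_2)x+q_2\xi_2\bigr)\bigl((1+\beta_1)x+\beta_2\xi_2\bigr)=x .
\end{equation}
At $x=\xi_2$ the left side is smaller than the right side, so this root exists and exceeds $\xi_2$. Define $L_2$ and $U_2$ by exchanging the sources, and let
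\[
\R_L=\{\xi_2<\xi^*,\ \xi_1<L_1(\xi_2)\}\cup\{\xi_1<\xi^*,\ \xi_2<L_2(\xi_1)\}.
\]
Define $\R_U$ in the same way from $U_1,U_2$. Neither region depends on $q_0$.

\begin{theorem}[Inner bound and its optimality]\label{thm:inner}
\leavevmode
\begin{itemize}
\item[(a)] If $q^*\le q_0\le1$, the network is stable on $\R_L$. The same holds if a relay with $n\ge1$ packets transmits with probability $q_0(n)$, where $q^*<\inf_nq_0(n)\le\sup_nq_0(n)<1$.
\item[(b)] If $q_0<q^*$, the network is stable on $\R_L\cap\R_{IN}^R$.
\item[(c)] If $q_0=1$, the network is unstable at every point outside the closure of $\R_L$ with $\xi_1\ne\xi^*$ and $\xi_2\ne\xi^*$.
\item[(d)] If $q^*\le q_0<1$ and $0<\xi_2<\xi^*$, there is $\Theta>L_1(\xi_2)$ such that the network is stable for all $\xi_1<\Theta$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{sec:inner}.
\end{proof}

Thus, up to a null set, $\R_L$ is the intersection of the stability regions over $q_0\in[q^*,1]$. It strictly contains $\R_{IN}^1\cup\R_{IN}^2$. Indeed, on $\{\xi_1\ge\xi_2\}$ that union is given by the first inequality in~\eqref{eq:old}. This inequality forces $\xi_2<\xi^*$, and it is the condition $\xi_1<L_1(\xi_2)$ with $u_1$ replaced by $0$. The other half is symmetric.

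\begin{theorem}[Outer bound]\label{thm:outer}
Let $q_0$ be constant.
\begin{itemize}
\item[(a)] If $q^*\le q_0\le1$, the network is unstable at every point outside the closure of $\R_U$ with $\xi_1\ne\xi^*$ and $\xi_2\ne\xi^*$.
\item[(b)] Fix $0<\xi_2<\xi^*$ and let
\begin{equation}\label{eq:omegaminus}
\omega_-=\beta_1+\beta_2\xi_2/U_1(\xi_2)<\beta .
\end{equation}
If $\xi_1>U_1(\xi_2)$, the network is unstable for every $\omega>\omega_-$. If $\xi_1<U_1(\xi_2)$, it is stable for every $\omega>\omega_-$ close enough to $\omega_-$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{sec:outer}.
\end{proof}

\section{Inner Bound: A Maximum Principle Analysis}\label{sec:inner}

Fix $\xi_2\in(0,\xi^*)$. We abbreviate $\xi_2,\lambda_2,\mu_2,q_2,r_2$ to $\xi,\lambda,\mu,q,r$, and set
\[
a=q_1b_1,\quad p=(1-q_1)p_{03},\quad a'=(1-q)a,\quad p'=(1-q)p,\quad b=r\mu,\quad c=(1-r)\mu .
\]
These constants satisfy
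\begin{equation}\label{eq:const}
a=\beta_1p,\qquad b=\beta_2p',\qquad a'+b=\beta p',\qquad (1+\beta)\lambda<\mu<q .
\end{equation}
Call the relay's rule \emph{admissible} in each of the following cases:
\begin{itemize}
\item[(A)] $q^*<\inf_nq_0(n)\le\sup_nq_0(n)<1$;
\item[(B)] $q_0$ is constant and $\omega_-<\omega\le\beta$;
\item[(C)] $q_0=1$.
\end{itemize}
Every constant $q_0$ with $\omega>\omega_-$ is admissible, and this includes every $q_0\ge q^*$. In cases (A) and (B) we write $\omega(n)=q_0(n)/(1-q_0(n))$.

\subsection{The system with $S_1$ saturated}

Suppose that $S_1$ always has a packet, and that its packets are relayed as usual. Then $(Q_0,Q_2)$ is a Markov chain, which we call the \emph{saturated chain}. In state $(n,k)$ the relay is silent with probability $\sigma=1-q_0(n)\one_{n>0}$. In a silent slot the state moves by
\[
(1,0)\ \text{w.p. } a(1-q\one_{k>0}),\qquad (1,-1)\ \text{w.p. } b\one_{k>0},\qquad (0,-1)\ \text{w.p. } c\one_{k>0}.
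\]
In a slot in which the relay transmits, it moves by $(-1,0)$ with probability $p(1-q\one_{k>0})$. After this service step, $k$ increases by one with probability $\lambda$.

Since the relay is fed by the departures of the sources, we justify the use of this chain by a drift argument and do not rely on sample-path dominance.

\begin{lemma}\label{lem:sat}
For an admissible rule the saturated chain has a unique stationary distribution $\pi$, and $\pi$ has finite mean. Let $\mu_1\Theta$ be the throughput of $S_1$ under $\pi$. Then the network is stable if $\xi_1<\Theta$ and unstable if $\xi_1>\Theta$.
\end{lemma}

\begin{proof}
Put $N=n/p'$ and $K=k/\mu$. In the saturated chain the drift of $(N,K)$ is
\[
\bigl(\sigma(1+\beta)-1,\ \xi-\sigma\bigr)\ \text{ if }k>0,\qquad
\Bigl(\frac{\sigma(1+\beta_1)-1}{1-q},\ \xi\Bigr)\ \text{ if }k=0 .
\]

In cases (A) and (C), $N$ has uniformly negative drift on $\{n>0\}$. On $\{k>0\}$ the drift of $K+\xi N$ is $\sigma((1+\beta)\xi-1)\le0$, and it is negative when $n=0$. So for small $\delta>0$ the function $h=K+(\xi+\delta)N$ has uniformly negative drift on $\{k>0\}$. Take $V=h^2+MN^2$ with $M$ large.

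In case (B), put $\zeta=(1+\omega)\xi<1$. Then $K$ has negative drift on $\{k>0\}$. The function $h=N+\delta K$ has negative drift on $\{n>0\}$ if
\[
\frac{\beta-\omega}{1-\zeta}<\delta<\frac{\omega-\beta_1}{(1-q)\zeta}.
\]
Such a $\delta$ exists if $\zeta\bigl((1-q)\beta_2+q(\omega-\beta_1)\bigr)<\omega-\beta_1$. This says that the left side of~\eqref{eq:U} is smaller than the right side at $x=\beta_2\xi/(\omega-\beta_1)$, which is true because $\xi\le x<U_1(\xi)$. Take $V=h^2+MK^2$ with $M$ large.

In every case $V$ is a quadratic form with nonnegative coefficients. The inner product of its gradient with the drift is at most $-\varepsilon(n+k)$, for some $\varepsilon>0$. Since jumps are bounded,
\begin{equation}\label{eq:foster}
\E[\,V(\text{next state})-V(n,k)\,]\le C-\varepsilon(n+k).
\end{equation}
Foster's criterion~\cite{mt} gives the first assertion.

Inequality~\eqref{eq:foster} also holds for $(Q_0,Q_2)$ in the actual network. When $Q_1>0$ its transitions are those of the saturated chain. When $Q_1=0$, each coordinate of its drift is at most $1/(1-q_1)$ times the saturated one, and the gradient of $V$ is nonnegative.

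Let $\xi_1<\Theta$, and suppose that the network is unstable. Then the probability of each state at time $\tau$ tends to zero. By~\eqref{eq:foster} the time averages of the law of $(Q_0,Q_2)$ are tight, so the time average of $\Pr[Q_1=0]$ tends to zero. Every limit point of these averaged laws is thus stationary for the saturated chain, and equals $\pi$. Hence $\E[Q_1(\tau)]/\tau\to\mu_1(\xi_1-\Theta)<0$, which is impossible.

Let $\xi_1>\Theta$. In the saturated system, arrivals minus departures at $S_1$ tend to $+\infty$ almost surely. The network follows that system until $Q_1$ vanishes. If $Q_1$ starts large enough, then with positive probability it never vanishes and tends to infinity. So the network is transient.
\end{proof}

\subsection{Conservation laws}

Let $z(n,k)=\sigma\pi(n,k)$ and $t(n,k)=(1-\sigma)\pi(n,k)$. These are the probabilities of being in state $(n,k)$ with the relay silent and with the relay transmitting. Let $Z_0$ and $Z_+$ be the sums of $z$ over $\{k=0\}$ and $\{k>0\}$, and let $Z=Z_0+Z_+$. Define $T_0,T_+,T$ from $t$ in the same way, so that $Z+T=1$. The throughput of $S_1$ and the flow balance at $S_2$ and at the relay give
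\begin{equation}\label{eq:cons}
Z_0+(1-q)Z_+=(1-q)\Theta,\qquad Z_+=\xi,\qquad
T_0+(1-q)T_+=(1-q)(\beta_1\Theta+\beta_2\xi).
\end{equation}
Let $u=T_0/Z_0$, the odds that the relay transmits given that $S_2$ is empty. By~\eqref{eq:cons}, $Z_0=(1-q)(\Theta-\xi)$ and $T=\beta_1\Theta+\beta_2\xi-qu(\Theta-\xi)$. Then $Z+T=1$ becomes
\begin{equation}\label{eq:Theta}
(\Theta-\xi)(1-q+\beta_1-qu)=1-(1+\beta)\xi .
\end{equation}
The right side and $Z_0$ are positive, so both factors on the left are positive. In view of~\eqref{eq:L}, it remains to compare $u$ with $u_1$.

\subsection{An equation for the probability flow}

For a power series $f(w)$ let $\D f=(f(w)-f(0))/w$. Put $g=1-\lambda+\lambda w$, and for $n\ge0$ define
\begin{gather*}
z_n=\sum_kz(n,k)w^k,\qquad t_n=\sum_kt(n,k)w^k,\qquad d_n=\D z_n,\\
j_n=p\,t_{n+1}-a\,z_n,\qquad J_n=(1-q)j_n+q\,j_n(0).
\end{gather*}
Quantities with index $-1$ are zero, and so is $t_0$. The series $J_n$ records the net flow from level $n+1$ to level $n$ by the moves $(\pm1,0)$. The balance equations are therefore
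\[
z_n+t_n=g\,\bigl[z_n+t_n+J_n-J_{n-1}+(c-\mu w)d_n+b\,d_{n-1}\bigr],
\]
or equivalently
\begin{equation}\label{eq:bal}
(1-w)\bigl[\lambda(z_n+t_n)-\mu gd_n\bigr]=g\bigl[(J_n-bd_n)-(J_{n-1}-bd_{n-1})\bigr].
\end{equation}
Define $F_n$ by $F_{-1}=0$ and
\begin{equation}\label{eq:F1}
F_n-F_{n-1}=\lambda(z_n+t_{n+1})-\mu gd_n .
\end{equation}
The coefficient of $w^k$ in $F_n$ is the net flow from $Q_2=k$ to $Q_2=k+1$ over those slots in which at most $n$ packets wait at the relay, not counting a packet in transmission. Summing~\eqref{eq:bal} gives
\begin{equation}\label{eq:F2}
(1-w)(F_n-\lambda t_{n+1})=g\,(J_n-bd_n).
\end{equation}

Let $\|\cdot\|$ be the $\ell^1$ norm of the coefficients. By~\eqref{eq:F1}, $F_n$ converges in this norm, and by~\eqref{eq:F2} the limit is zero. Summing~\eqref{eq:F1} over the indices above $n$, and over all indices at $w=0$, we obtain
\begin{equation}\label{eq:tail}
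\|F_n\|\le2\Pr\nolimits_\pi[Q_0>n],\qquad
\mu(1-\lambda)\sum_nd_n(0)=\lambda(Z_0+T_0).
\end{equation}
At $w=0$, equation~\eqref{eq:F2} reads
\begin{equation}\label{eq:F0}
F_n(0)=\lambda t_{n+1}(0)+(1-\lambda)\bigl(j_n(0)-bd_n(0)\bigr).
\end{equation}
We sum this over $n$ and use~\eqref{eq:tail}:
\begin{equation}\label{eq:sumF}
\sum_nF_n(0)=\bigl[(1-\lambda)p+(1-r)\lambda\bigr]\,Z_0\,(u-u_1).
\end{equation}

In case (C) we have $z_n=t_{n+1}=0$ for $n\ge1$. Then $F_n$ is the same for all $n\ge0$, so it vanishes and $u=u_1$. In the other cases we shall prove $F_n(0)>0$. The next lemma eliminates the unknown series $z_n$ and $t_n$, except for their constant terms.

\begin{lemma}\label{lem:eq}
In cases (A) and (B), for $n\ge0$ and with $\omega=\omega(n+1)$,
\begin{equation}\label{eq:main}
(1+\omega)F_n=g\Bigl[\bigl(1-\mu-a'+\omega(1-p')\bigr)F_n+a'F_{n-1}+\omega p'F_{n+1}
+c\,\D F_n+b\,\D F_{n-1}+G_n\Bigr],
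\end{equation}
where $G_n$ is the constant
\[
G_n=\lambda\bigl[\mu\,t_{n+1}(0)+(q-\mu)j_n(0)+q\omega\,j_{n+1}(0)\bigr].
\]
\end{lemma}

\begin{proof}
Let $H=\omega p'(F_{n+1}-F_n)-a'(F_n-F_{n-1})+G_n$. We must show that
\begin{equation}\label{eq:H}
H=(1/g-1)(1+\omega)F_n+\mu F_n-c\,\D F_n-b\,\D F_{n-1}.
\end{equation}
The relay's rule enters only through $t_{n+1}=\omega z_{n+1}$, which also gives $\D t_{n+1}=\omega d_{n+1}$. By~\eqref{eq:F1},
\[
\omega p(F_{n+1}-F_n)-a(F_n-F_{n-1})=\lambda(j_n+\omega j_{n+1})-\mu g\,\D j_n .
\]
Multiply by $1-q$, and use $(1-q)j_n=J_n-qj_n(0)$ and $(1-q)g\,\D j_n=\D(gJ_n)-\lambda j_n(0)$. Adding $G_n$ gives
\begin{equation}\label{eq:H1}
H=\lambda(J_n+\omega J_{n+1})-\mu\,\D(gJ_n)+\lambda\mu\,t_{n+1}(0).
\end{equation}

For the first term, solve~\eqref{eq:F2} for $J_n$ and $J_{n+1}$, and substitute
\[
\omega F_{n+1}=\omega F_n+\lambda(t_{n+1}+\omega t_{n+2})-\mu g\,\D t_{n+1},
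\]
which follows from~\eqref{eq:F1}. Since $\lambda(1-w)/g=1/g-1$, the result is
\begin{equation}\label{eq:H2}
\lambda(J_n+\omega J_{n+1})=(1/g-1)(1+\omega)F_n-\lambda\mu(1-w)\D t_{n+1}+\lambda b(d_n+\D t_{n+1}).
\end{equation}

For the second term, apply $\D$ to~\eqref{eq:F2}, using $\D((1-w)f)=\D f-f$. Express $\mu\,\D(gd_n)$ by applying $\D$ to~\eqref{eq:F1}. This gives
\begin{equation}\label{eq:H3}
\mu\,\D(gJ_n)=\mu(\D F_n-F_n)-\lambda\mu(\D t_{n+1}-t_{n+1})
+b\bigl[\lambda(d_n+\D t_{n+1})-\D F_n+\D F_{n-1}\bigr].
\end{equation}
Insert~\eqref{eq:H2} and~\eqref{eq:H3} into~\eqref{eq:H1}. We get the right side of~\eqref{eq:H} plus $\lambda\mu[w\,\D t_{n+1}-t_{n+1}+t_{n+1}(0)]$, and this bracket is zero.
\end{proof}

\subsection{The sign of the flow}

\begin{lemma}\label{lem:sign}
In cases (A) and (B), every $F_n$ with $n\ge0$ has nonnegative coefficients, and $F_n(0)>0$.
\end{lemma}

\begin{proof}
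Let $M_n\ge0$ be the sum of the negative parts of the coefficients of $F_n$, and let $m_n=\max(-F_n(0),0)$.

\emph{Step 1: a lower bound for $G_n$.} We use~\eqref{eq:F0} at $n$ and at $n+1$, together with $d_n(0),d_{n+1}(0)\ge0$ and $t_{n+2}=(j_{n+1}+az_{n+1})/p$:
\begin{align*}
(1-\lambda)\,j_n(0)&\ge-m_n-\lambda t_{n+1}(0),\\
(1-\lambda+\lambda/p)\,j_{n+1}(0)&\ge-m_{n+1}-\lambda\beta_1z_{n+1}(0).
\end{align*}
Both right sides are nonpositive. Moreover $1-\lambda+\lambda/p\ge1$, and $0\le q-\mu\le q(1-\lambda)$ by~\eqref{eq:const}. Therefore
\begin{equation}\label{eq:G}
G_n\ge\lambda\bigl[\mu-q\lambda(1+\beta_1)\bigr]t_{n+1}(0)-q\lambda\bigl[m_n+\omega(n+1)m_{n+1}\bigr].
\end{equation}
The first term is positive, by~\eqref{eq:const} and because $\pi$ is positive everywhere.

\emph{Step 2: an inequality for the negative parts.} All multipliers in~\eqref{eq:main} are nonnegative, and the coefficients of $g$ add up to one. The negative parts of the coefficients of $\D F_n$ add up to $M_n-m_n$. Take negative parts in~\eqref{eq:main}, sum over the powers of $w$, and use~\eqref{eq:G} and $a'+b=\beta p'$. This yields
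\begin{equation}\label{eq:M}
0\le p'\bigl[\beta(M_{n-1}-M_n)+\omega(n+1)(M_{n+1}-M_n)\bigr]
-c\,m_n-b\,m_{n-1}+q\lambda\bigl[m_n+\omega(n+1)m_{n+1}\bigr].
\end{equation}

\emph{Step 3: weights.} In case (B) let $\gamma=\omega$. In case (A) choose $\gamma\in(\beta,\inf_n\omega(n))$ so close to $\beta$ that $(1+\gamma)\lambda<\mu$. This last inequality also holds in case (B). Put $x_0=1$ and $x_n=x_{n-1}\omega(n)/\gamma$, a nondecreasing sequence.

We claim that $\sum_nx_nM_n<\infty$. In case (B), $x_n=1$, and the claim follows from~\eqref{eq:tail} because $\pi$ has finite mean. In case (A) let $y_n=\sum_kz(n,k)(1-q\one_{k>0})$. Equation~\eqref{eq:F2} at $w=1$ gives
\[
p\,\omega(n+1)y_{n+1}=ay_n+b\,d_n(1)\le\beta p\,y_n .
\]
Hence $y_{n+1}\le(\beta/\gamma)y_n$ and $x_ny_n\le(\beta/\gamma)^n$. Since $\sup_nq_0(n)<1$, we have $\Pr_\pi[Q_0=n]\le Cy_n$, and so $\Pr_\pi[Q_0>n]\le C'y_n$. The claim again follows from~\eqref{eq:tail}.

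\emph{Step 4: summation.} Multiply~\eqref{eq:M} by $x_n$ and sum over $n\ge0$. The series converge absolutely, because $\omega(n)$ is bounded and $m_n\le M_n$. In the sum, the coefficient of $M_n$ is at most
\[
p'x_n\bigl(\omega(n+1)-\gamma\bigr)(\beta/\gamma-1)\le0,
\]
and the coefficient of $m_n$ is at most
\[
x_n\bigl[q\lambda(1+\gamma)-\mu\bigr]<0 .
\]
Thus $m_n=0$ for all $n$.

Now~\eqref{eq:M} says that $\omega(n+1)(M_{n+1}-M_n)\ge\beta(M_n-M_{n-1})$. As $M_0\ge0=M_{-1}$, the sequence $M_n$ is nondecreasing. It tends to zero, so it vanishes. Finally, \eqref{eq:main} at $w=0$ and~\eqref{eq:G} give $(1+\omega(n+1))F_n(0)\ge(1-\lambda)G_n>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inner}}

We have seen that $u=u_1$ in case (C). By Lemma~\ref{lem:sign} and~\eqref{eq:sumF}, $u>u_1$ in cases (A) and (B). Equation~\eqref{eq:Theta} now shows that the denominator in~\eqref{eq:L} is positive and that
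\begin{equation}\label{eq:lower}
\Theta=L_1(\xi_2)\ \text{ in case (C)},\qquad \Theta>L_1(\xi_2)\ \text{ in cases (A) and (B)}.
\end{equation}
Parts (a) and (d) follow from Lemma~\ref{lem:sat} and the symmetry between the sources.

For part (c), the points with $\xi_1<\xi^*$ or $\xi_2<\xi^*$ are covered by~\eqref{eq:lower} and Lemma~\ref{lem:sat}. It remains to show that
\begin{equation}\label{eq:both}
\text{the network is unstable if $q_0\ge q^*$ and $\xi_1,\xi_2>\xi^*$.}
\end{equation}
Saturate both sources. Then $Q_0$ increases with probability $\beta p'$ in a silent slot, and decreases with probability $p'$ in any other slot. Its drift is nonpositive away from zero, so $Q_0(\tau)/\tau\to0$ almost surely. By the law of large numbers, the fraction of silent slots tends to $\xi^*$, and $S_i$ has throughput $\mu_i\xi^*<\lambda_i$. As in Lemma~\ref{lem:sat}, two long source queues then grow forever with positive probability. This proves~\eqref{eq:both}.

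For part (b), assume by symmetry that $\xi_2<\xi^*$, $\xi_1<L_1(\xi_2)$ and $\xi_0<q_0$. Since $q_0<q^*$, we have $\xi_2<1-q_0$.

Suppose first that $\xi_1<1-q_0$. Then each source queue has negative drift when it is nonempty. Also, $W=Q_0+r_1Q_1+r_2Q_2$ has negative drift when $Q_0>0$, because $\xi_0<q_0$. Foster's criterion applies to $W^2+M(Q_1^2+Q_2^2)$ with $M$ large.

Suppose next that $\xi_1\ge1-q_0$. Then $\xi_0<q_0\le\omega\xi_1$, that is, $\omega>\beta_1+\beta_2\xi_2/\xi_1$. Section~\ref{sec:outer} shows, without using part (b), that $L_1\le U_1$. Hence $\omega>\omega_-$, the rule is admissible, and stability follows from~\eqref{eq:lower} and Lemma~\ref{lem:sat}. \hfill$\square$

\section{Outer Bound: A Correlation Inequality}\label{sec:outer}

We keep the notation of Section~\ref{sec:inner}.

\begin{lemma}\label{lem:corr}
If $q_0<1$ is constant and $\omega>\omega_-$, then $\Delta:=Z_0T_+-Z_+T_0\ge0$.
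\end{lemma}

\begin{proof}
Observe the saturated chain after the service step and before the arrival. Let $\tilde P$ be its kernel and $\tilde\pi$ its stationary law. This law is positive and has finite mean, hence finite entropy. For every positive function $\nu$ with $\log\nu$ integrable under $\tilde\pi$,
\begin{equation}\label{eq:dv}
\E_{\tilde\pi}\bigl[(\nu\tilde P)/\nu\bigr]\ge1 .
\end{equation}
This is the Donsker--Varadhan inequality~\cite{dv} for the reversed chain. To check it, let $Y,Y'$ be consecutive states in equilibrium. The left side is the mean of $\nu(Y)\tilde\pi(Y')/(\tilde\pi(Y)\nu(Y'))$. The logarithm of this ratio has mean zero, so Jensen's inequality applies.

Let $P_+=Z_++T_+$ and $\eta=\lambda/P_+$. Since $\lambda=\mu Z_+$, we have $\eta\le\mu<q$. Choose
\[
\nu(n,k)=(1+\omega\one_{n>0})\Bigl(\frac v\omega\Bigr)^n\Bigl(\frac{\lambda(1-\eta)}{(1-\lambda)\eta}\Bigr)^k,
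\qquad v=\max(T/Z,\ \beta_1).
\]
The arrival step multiplies $\nu(n,k)$ by $\kappa_k$, where $\kappa_0=1-\lambda$ and $\kappa_k=(1-\lambda)/(1-\eta)$ for $k>0$. Adding up the service moves that end in $(n,k)$ gives
\[
\frac{(\nu\tilde P)(n,k)}{\nu(n,k)}
=\kappa_k\Bigl[1-\mu\sigma\one_{k>0}+(1-q\one_{k>0})(pv-a)\Bigl(\sigma-\frac{1-\sigma}v\Bigr)\Bigr]
+P_+\Bigl[c\sigma+\frac{b(1-\sigma)}v\Bigr].
\]

We have $\tilde\pi(n,0)=\pi(n,0)/(1-\lambda)$, and $n$ has the same law under $\tilde\pi$ as under $\pi$. So the means of $\sigma\one_{k=0}$ and $\sigma\one_{k>0}$ under $\tilde\pi$ are $Z_0/(1-\lambda)$ and $(Z_+-\lambda Z)/(1-\lambda)$. The same holds for $1-\sigma$ with $T$ in place of $Z$. In particular $\E_{\tilde\pi}[\kappa_k]=1$. Thus~\eqref{eq:dv} becomes
\[
0\le P_+\Bigl(cZ+\frac{bT}v\Bigr)-\frac{\mu(Z_+-\lambda Z)}{1-\eta}+(pv-a)\Gamma,
\]
where
\[
\Gamma=Z_0-\frac{T_0}v+\frac{1-q}{1-\eta}\Bigl[Z_+-\frac{T_+}v-\lambda\Bigl(Z-\frac Tv\Bigr)\Bigr].
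\]
Since $T/v\le Z$ and $ZP_+-Z_+=\Delta$, it follows that
\[
0\le\frac{\mu\Delta}{1-\eta}+(pv-a)\Gamma .
\]
If $v=\beta_1$, then $pv-a=0$. Otherwise $v=T/Z$, $pv-a>0$, and $\Gamma=\Delta(q-\eta)/(T(1-\eta))$. In both cases the right side is a positive multiple of $\Delta$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:outer}.} Let $q_0<1$ and $\omega>\omega_-$. By~\eqref{eq:cons} and Lemma~\ref{lem:corr},
\begin{equation}\label{eq:odds}
\beta_1+\frac{\beta_2\xi}{\Theta}=\frac{T-qT_+}{Z-qZ_+}\le\frac TZ=\frac1Z-1 .
\end{equation}
Since $Z=(1-q)\Theta+q\xi$, the left side of~\eqref{eq:U} is at most the right side at $x=\Theta$. Hence $\Theta\le U_1(\xi)$. Together with~\eqref{eq:lower} this gives $L_1(\xi)<U_1(\xi)$, so $\Theta\le U_1(\xi)$ for $q_0=1$ as well. Lemma~\ref{lem:sat} now proves the instability claim in part (b). Part (a) follows by symmetry and~\eqref{eq:both}.

Finally, $T\le q_0$ implies $T/Z\le\omega$, so~\eqref{eq:odds} gives $\Theta\ge\beta_2\xi/(\omega-\beta_1)$. By~\eqref{eq:omegaminus} this lower bound tends to $U_1(\xi)$ as $\omega\downarrow\omega_-$. With Lemma~\ref{lem:sat}, this completes part (b). \hfill$\square$

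\section{Numerical Results}\label{sec:num}

The first example in~\cite{pket} has $p_{13}=p_{23}=0.25$, $p_{10}=p_{20}=p_{03}=0.9$, $q_1=q_2=0.3$ and $q_0=0.45$. Here $q^*=9/23<q_0$, so both of our bounds apply. Table~\ref{tab} evaluates the four bounds on the largest stable value of $\lambda_1$. At the listed points, the outer bound of~\cite{pket} exceeds the inner bound of~\cite{pket} by $51\%$ to $81\%$. The corresponding excess for the new bounds is below $1.4\%$.

\begin{table}[ht]
\centering
\caption{Bounds on the largest stable $\lambda_1$ in the first example of~\cite{pket}}\label{tab}
\begin{tabular}{c|cccc}
$\lambda_2$ & inner bound of~\cite{pket} & $\mu_1L_1$ & $\mu_1U_1$ & outer bound of~\cite{pket}\\\hline
0.02 & 0.1780 & 0.1957 & 0.1964 & 0.2689\\
0.04 & 0.1658 & 0.1809 & 0.1822 & 0.2604\\
0.06 & 0.1537 & 0.1656 & 0.1674 & 0.2518\\
0.08 & 0.1415 & 0.1499 & 0.1519 & 0.2432\\
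0.10 & 0.1293 & 0.1336 & 0.1351 & 0.2346
\end{tabular}
\end{table}

The two new curves can also be far apart, and then the dependence on $q_0$ is real. Fix $q_1,q_2$ and $\theta\in(0,1)$. Take $p_{03}=\delta$, $p_{10}=p_{13}=p_{23}=\delta^2$, $p_{20}=1/2$ and $\xi_2=\theta/\beta_2$, so that $p_{03}>p_{i3}$ as in~\cite{pket}. As $\delta\to0$ we have $\beta_1\to0$, $\beta_2\to\infty$ and $u_1\to(1-q_2)\theta$. Therefore
\[
L_1(\xi_2)\to\frac{1-\theta}{(1-q_2)(1-q_2\theta)},\qquad
U_1(\xi_2)\to\frac1{1-q_2}-\theta .
\]
As $\theta\to1$, the first limit tends to zero and the second does not. By~\eqref{eq:lower} and Theorem~\ref{thm:outer}(b), replacing a tuned relay by a persistent one can thus divide the largest stable $\lambda_1$, at fixed $\lambda_2$, by an arbitrarily large factor.

\section{Conclusions}\label{sec:concl}

For two sources and a relay with $q_0\ge q^*$, the inner bound of~\cite{pket} can be enlarged to $\R_L$. Up to a null set it cannot be enlarged further without using the value of $q_0$, because $\R_L$ is the stability region of the persistent relay. For fixed $\xi_2<\xi^*$, the stability threshold of $\xi_1$ over all $\omega>\omega_-$ has minimum $L_1(\xi_2)$, attained only at $q_0=1$, and supremum $U_1(\xi_2)$.

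We have not shown that the threshold is monotone in $q_0$ between these extremes. We also give no outer bound for $\omega\le\omega_-$, and we do not decide stability at the threshold itself. Whether the persistent relay remains the worst choice with three or more bursty sources is open.

\end{document}
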